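# Adversarial Learning of Fair Policies Is Consistent Exactly When It Is Zero-Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies and representations are commonly made fair by training them against an adversary that predicts the sensitive attribute. The encoder is often given a loss that differs from the adversary's objective, such as a confusion, entropy, or inverted-label loss. We determine which choices work. Among all continuously differentiable losses, the equilibria become fair and optimal for every population if and only if the loss is a strictly proper score, that is, if and only if the game is zero-sum. We also give an exact criterion for nondegenerate losses at fixed group proportions. Confusion and entropy losses fail at all proportions, and inverted labels fail unless the groups are balanced. The failure extends beyond constructed examples. In every population, a flexible encoder that is stationary for the confusion objective under a non-flat prediction head reveals the unconstrained predictor, however large the penalty. For spherically symmetric covariates, we prove related identities for networks of any width and depth.

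## 1 Introduction

Deleting a sensitive attribute does not make decisions fair, because other covariates can reveal it. A popular remedy is to learn a representation that is independent of the attribute. Frauen et al. (2023) bring this approach to off-policy learning. Their method, FairPol, first trains a representation against an adversary and then optimizes a policy on it. Its action fairness rests on the first step.

In that step, the adversary learns to classify the attribute, while the encoder minimizes a *confusion loss* that pushes the adversary's output toward the uniform distribution. This is one of several widely used departures from the zero-sum game. The usual justification is that the penalty is smallest when the representation is uninformative.

However, each player is updated while the other is frozen, so training seeks an *equilibrium*. The encoder is not rewarded for the effect of its move on the next adversary. It is therefore unclear whether these losses remove the attribute, and whether they do so at the smallest possible cost.

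We make three **contributions**. (1) We characterize the losses whose equilibria become fair and optimal in every population (Theorem 1). (2) We give a criterion for fixed group proportions that classifies the standard losses (Theorem 2). (3) We show that the obstruction persists for neural encoders (Theorems 3 and 4). In particular, for lending problems, idealized FairPol returns the same policy as deleting the attribute (Corollary 2).

## 2 Related work

**Zero-sum adversarial learning:** Gradient reversal and its relatives are standard in domain adaptation and fairness (Ganin et al., 2016; Edwards & Storkey, 2016; Madras et al., 2018). With an optimal adversary, the logarithmic game penalizes mutual information (Louppe et al., 2017; Xie et al., 2017). The sufficiency half of Theorem 1 follows this known argument. The necessity half is new.

**Other encoder losses:** The confusion loss is due to Tzeng et al. (2015). It is used for bias removal (Alvi et al., 2018) and causal inference (Melnychuk et al., 2022). Roy & Boddeti (2019) maximize the adversary's entropy, and Lample et al. (2017) invert its labels. The supporting analyses treat the penalty in isolation or assume that fairness does not conflict with the task. For generative networks, Yi et al. (2023) justify a large family of monotone generator losses. We show that monotonicity is insufficient once a task is present.

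**Limits of fair representations:** Zhao & Gordon (2022) and Lechner et al. (2021) establish limits that bind every representation. Our benchmark is the best fair encoder, so the failures we find are due to the training objective alone.

**Ideas we build on:** Our question parallels the calibration of surrogate losses (Bartlett et al., 2006). The distinction between equilibria and optima also drives performative prediction (Perdomo et al., 2020). The differential description of proper scores is classical (Shuford et al., 1966; Savage, 1971). Theorem 4 uses symmetry and subspace arguments of the kind found in Kunin et al. (2021) and Mousavi-Hosseini et al. (2023).

**Research gap:** We know of no earlier necessary and sufficient condition for an adversarial loss to deliver an optimal fair encoder at equilibrium.

## 3 Problem setting

Let $X$ denote the covariates and $S$ a sensitive attribute with $k\ge2$ values. Let $\Delta$ be the set of probability vectors in $\mathbb R^k$ with positive entries. We write $\eta(x)=\mathbb P(S=\cdot\mid X=x)$ and call $p=\mathbb E[\eta(X)]$ the *base rate*.

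A *problem* consists of a law of $(X,S)$, a finite set of codes $\mathcal Z$, and a measurable cost $u(x,z)\in[0,1]$. An *encoder* $K$ draws a code $Z\sim K(\cdot\mid X)$ without access to $S$. Its risk and leakage are
$$
R(K)=\mathbb E[u(X,Z)],\qquad \operatorname{Leak}(Z)=\tfrac12\,\mathbb E\big\|\mathbb P(S=\cdot\mid Z)-p\big\|_1 .
$$
The encoder is *fair* if $Z$ is independent of $S$. Let $R^*$ be the infimum of $R$ over fair encoders.

In representation learning, $u(x,z)$ is the expected loss of the prediction head at code $z$. In policy learning, the code is the action and $u(x,a)=1-\mathbb E[Y(a)\mid X=x]$, with potential outcomes in $[0,1]$. This cost is identified from observational data under the usual causal assumptions. For deterministic policies, fairness is then the action fairness of Frauen et al. (2023).

An adversary assigns a prediction $q_z\in\Delta$ to each code. An *encoder loss* $\ell:\Delta\to\mathbb R^k$ charges $\ell_s(q_z)$ when a member of group $s$ receives code $z$. The standard choices are:

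| Loss | $\ell_s(q)$ |
|---|---|
| Gradient reversal | $\log q_s$ |
| Confusion | $-\frac1k\sum_j\log q_j$ |
| Maximum entropy | $\sum_j q_j\log q_j$ |
| Inverted labels ($k=2$) | $-\log(1-q_s)$ |

We call a loss *label-free* if $\ell_s$ does not depend on $s$. Confusion and maximum entropy are label-free.

**Assumption 1 (Regularity).** (i) The loss $\ell$ is continuously differentiable, with derivative $J(q)$ acting on $\mathcal V=\{v:\sum_sv_s=0\}$. (ii) In each problem, $\eta(X)$ lies in a compact convex set $C\subset\Delta$.

**Definition 1 (Equilibrium).** *A pair $(K,q)$ is an equilibrium with weight $\gamma>0$ if $q_z=\mathbb P(S=\cdot\mid Z=z)$ whenever $w_z:=\mathbb P(Z=z)>0$, and, almost surely,*
$$
Z\in\arg\min_{z\in\mathcal Z}\ \big\{u(X,z)+\gamma\,\eta(X)\cdot\ell(q_z)\big\}.\tag{1}
$$

The first condition says that the adversary minimizes cross-entropy. The second says that the encoder minimizes $R(K)+\gamma\mathbb E[\ell_S(q_Z)]$ with $q$ fixed. These are the population optimality conditions behind the objective in Section 5.1 of Frauen et al. (2023). Equilibria always exist (Appendix A.1).

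**Task:** Find all losses for which a large weight $\gamma$ leads to vanishing leakage and to risk at most $R^*$.

## 4 Consistency notions for adversarial losses

The adversary is unconstrained on unused codes, which can produce artificial failures. We exclude these by judging a loss only on equilibria that keep every code in use. This makes our necessity results stronger.

**Definition 2 (Consistency).** *A sequence of equilibria is non-collapsing if $\inf_{n,z}w_z^{(n)}>0$. A loss is consistent at $p$ if, in every problem with base rate $p$, every non-collapsing sequence with $\gamma_n\to\infty$ satisfies*
$$
\operatorname{Leak}(Z_n)\to0\qquad\text{and}\qquad\limsup_nR(K_n)\le R^*.
$$

There are two obstructions to consistency. To describe them, put
$$
D(q,q')=q\cdot\big(\ell(q)-\ell(q')\big).
$$

▪ **Self-confirming splits:** The first obstruction is an informative adversary from which nobody has a reason to move away.

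**Definition 3.** *A self-confirming split of $p$ is a representation $p=\sum_{i=1}^Nw_iq_i$, with $N\ge2$, positive weights summing to one, and distinct $q_i\in\Delta$, such that $D(q_i,q_j)\le0$ for all $i,j$.*

**Lemma 1.** *If $p$ has a self-confirming split, there is a problem with base rate $p$ and $\operatorname{Leak}(X)>0$ in which $Z=X$ is an equilibrium for every $\gamma$. If $p$ has no such split, then in every problem with base rate $p$, leakage vanishes along every sequence of equilibria with $\gamma_n\to\infty$.*

For example, take two equally large groups and a binary $X$ that equals $S$ with probability $0.99$ in each group. The confusion loss takes the same value at $(0.99,0.01)$ and $(0.01,0.99)$. An encoder that reveals $X$ therefore feels no pressure to change, whatever the weight.

▪ **Tolls:** To achieve fairness efficiently, a loss must make a code dearer for some groups and cheaper for others. The second obstruction is that it also changes the average price of the code.

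**Definition 4.** *The loss has a toll at $p$ if $p\cdot J(p)v\ne0$ for some $v\in\mathcal V$.*

**Lemma 2.** *Suppose that $\ell$ has a toll at $p$ or is label-free. Then it is not consistent at $p$. Moreover, for every $\zeta\in(0,1/32]$, there is a binary-action problem with base rate $p$ and six covariate values such that:*

*(i) a deterministic fair policy improves on the best constant policy by at least $1/16$;*

*(ii) every equilibrium, at every weight, improves on the best constant policy by at most*
$$
\zeta+\frac{\operatorname{Leak}(Z)}{2\operatorname{Leak}(X)} .
$$

In this problem, a nearly fair equilibrium loses almost all of the gain that a fair policy could attain.

## 5 Characterization of consistent losses

### 5.1 Arbitrary base rates

The function $\ell$ is a *strictly proper score* if $D(q,q')>0$ whenever $q\ne q'$. An adversary that maximizes such a score reports the true posterior, just as it does under cross-entropy. Definition 1 then describes a zero-sum game: the adversary maximizes the penalty that the encoder minimizes.

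**Theorem 1 (Characterization).** *A continuously differentiable loss is consistent at every base rate if and only if it is a strictly proper score. In that case, every equilibrium, including those with unused codes, satisfies*
$$
R(K)+\gamma\,\mathbb E[D(q_Z,p)]\le R^*.\tag{2}
$$

Thus the weak asymptotic requirement of Definition 2 already forces a guarantee at every weight. For gradient reversal, (2) reads $R(K)+\gamma I(Z;S)\le R^*$.

### 5.2 A fixed base rate

A loss may be tuned to known group proportions, for instance by reweighting. The two obstructions then still decide consistency.

**Theorem 2 (Fixed base rate).** *Let $\ell$ be twice continuously differentiable, and let the quadratic form $v\mapsto v\cdot J(p)v$ be nondegenerate on $\mathcal V$. Then $\ell$ is consistent at $p$ if and only if it has neither a toll at $p$ nor a self-confirming split of $p$. In that case, along each non-collapsing sequence with $\gamma_n\to\infty$,*
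$$
\operatorname{Leak}(Z_n)=O(1/\gamma_n),\qquad R(K_n)\le R^*+O(1/\gamma_n).
$$

**Corollary 1.** *Gradient reversal is consistent at every base rate. Confusion and maximum entropy are consistent at none. Inverted labels always remove leakage in the limit, but are consistent only at $p=(1/2,1/2)$. They become consistent at any given $p$ if both players weight group $s$ by $1/p_s$.*

## 6 Consequences for neural off-policy learning

We now let $Z=\Phi(X)$ take values in a Euclidean space. As in FairPol, a head $g$ predicts the observed outcome $Y$ under squared loss. We assume $\mathbb E[Y^2]<\infty$ and write $m(x)=\mathbb E[Y\mid X=x]$ for the unconstrained predictor. Assumption 1(ii) is not needed in this section.

### 6.1 Flexible encoders

Let $S\in\{0,1\}$, and let $\eta,p,q$ now denote probabilities of $S=1$. Define
$$
T(q)=q\,\ell_1'(q)+(1-q)\,\ell_0'(q),\qquad H(q)=\ell_1(q)-\ell_0(q).
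$$
The loss has a toll at $p$ exactly when $T(p)\ne0$. For a differentiable head and adversary, the gradient of the encoder's objective with respect to the code of an individual is
$$
\Gamma=2\big(g(Z)-m(X)\big)\nabla g(Z)+\gamma\big[T(q)+(\eta(X)-q)H'(q)\big]\nabla q(Z),\tag{3}
$$
where $q=q(Z)$. We call the encoder *stationary* if $\Gamma=0$ almost surely. We assume $\nabla g(Z)\neq0$ almost surely, as holds for any nonconstant linear head, and measure the distance from stationarity by
$$
\varepsilon^2=\mathbb E\left[\frac{\|\Gamma\|^2}{4\|\nabla g(Z)\|^2}\right].
$$

**Theorem 3 (Failure in every population).** *The following hold for every law of $(X,S,Y)$ and every weight $\gamma$.*

*(i) If $\ell$ is label-free, then, for every adversary,*
$$
\big\|m(X)-\mathbb E[Y\mid Z]\big\|_{L^2}\le\varepsilon .
$$

*(ii) For any loss, suppose that $q(Z)=\mathbb P(S=1\mid Z)$. Let $\delta=\|g(Z)-\mathbb E[Y\mid Z]\|_{L^2}$, and, for $\kappa>0$, let $\Omega_\kappa=\{|H'(q(Z))|\le\kappa|T(q(Z))|\}$. Then*
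$$
\big\|\big(m(X)-\mathbb E[Y\mid Z]\big)\mathbf 1_{\Omega_\kappa}\big\|_{L^2}\le\varepsilon+\tfrac\kappa2(\varepsilon+\delta).
$$

*(iii) Let $|Y|\le1$. For a label-free loss,*
$$
\operatorname{Leak}(Z)\ge|\operatorname{Cov}(m(X),S)|-\varepsilon/2 .
$$
*For a loss with a toll at $p$, if $\operatorname{Cov}(m(X),S)\ne0$, no sequence of encoders, heads, weights, and adversaries as in (ii) makes $\operatorname{Leak}(Z)$, $\varepsilon$, and $\delta$ all tend to zero.*

Consider now lending, where a rejected loan yields no profit. Let $A$ be the logged action and $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

**Corollary 2 (Reduction to deleting the attribute).** *Assume that $Y=Y(A)$, that $0<\mathbb P(A=1\mid X)<1$, that $(Y(0),Y(1))$ is independent of $A$ given $X$, and that $\mathbb E[Y(0)\mid X]=0$. Let $\Phi$ be stationary for a label-free loss, with $\nabla g(Z)\ne0$ almost surely. Then every value-maximizing policy based on $\Phi(X)$ equals $\mathbf 1\{\tau(X)>0\}$ almost surely on $\{\tau(X)\neq0\}$.*

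This is the policy obtained by dropping $S$ and imposing no fairness constraint.

### 6.2 Finite networks

Finite networks need not be stationary in the above sense. For them we use a symmetry: a frozen label-free penalty depends only on the marginal law of $Z$.

Let $X\in\mathbb R^d$, $d\geq2$, be spherically symmetric with identity covariance. Let $S$ be real-valued and square-integrable, and suppose that
$$
\mathbb E[Y\mid X]=\mathbb E[Y]+\beta\cdot X,\qquad \mathbb E[S\mid X]=\mathbb E[S]+\mu\cdot X,
$$
with $\|\beta\|=1$ and $\mu\ne0$. This includes jointly Gaussian models and binary attributes with a linear probability model.

Let $\Phi(x)=\varphi(Wx)$, where $W\in\mathbb R^{r\times d}$ and $\varphi$ comprises all later layers. Put $F=g(\Phi(X))$ and
$$
\mathcal L(W)=\mathbb E(F-Y)^2+\gamma\,\mathbb E[c(\Phi(X))]+\lambda\|W\|_F^2 .
$$
Here $c$ is any label-free loss composed with any adversary. We assume that $\varphi,g,c$ are continuously differentiable, that the expectations are finite, and that they may be differentiated under the integral. The last two conditions hold automatically for bounded $X$.

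**Theorem 4 (Finite networks).**

*(i) For every width, depth, adversary, and weight,*
$$
\big|\operatorname{Cov}(F,S)-(\mu\cdot\beta)\operatorname{Cov}(F,Y)\big|\le\tfrac12\|\mu\|\,\|W\|_F\,\|\nabla_W\mathcal L\|_F .
$$

*(ii) Let $W_0$ have i.i.d. centered Gaussian entries, and update $W$ by population gradient steps. The step sizes and $\varphi,g,c,\gamma,\lambda$ may change arbitrarily between steps. There is a number $B(W_0)$, with $\mathbb E[B(W_0)^2]\le r\|\mu\|^2/(4(d-1))$, such that, at every step, every policy $\pi\in[0,1]$ based on the current representation satisfies*
$$
\big|\operatorname{Cov}(\pi,S)-(\mu\cdot\beta)\operatorname{Cov}(\pi,Y)\big|\le B(W_0).
$$

The unconstrained predictor has disparity-to-signal ratio $\operatorname{Cov}(m(X),S)/\operatorname{Cov}(m(X),Y)=\mu\cdot\beta$. By (i), every stationary network with nonzero signal has exactly this ratio. The penalty can reduce disparity only by destroying signal in the same proportion. By (ii), the same holds approximately throughout training when $r\ll d$.

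A much better encoder exists. Let $\beta'$ be the projection of $\beta$ orthogonal to $\mu$. By reflection symmetry, $\mathbb E[S\mid\beta'\cdot X]=\mathbb E[S]$, yet $\beta'\cdot X$ retains the fraction $1-(\mu\cdot\beta)^2/\|\mu\|^2$ of the explained variance.

**Conclusion:** An encoder loss that is to work for all populations must be a strictly proper score. For FairPol, this calls for replacing the confusion loss by such a score, for example gradient reversal. Appendix B describes the scope of the results.

## Appendix A: Proofs

### A.1 Existence of equilibria

For an encoder $K$, put $M_z=\mathbb E[\eta(X)K(z\mid X)]$. The set $\mathcal M$ of attainable vectors $((M_z)_z,R(K))$ is convex. It is compact because the encoders form a weak-* compact subset of $(L^\infty)^{\mathcal Z}$.

Map a point $((M,R),q)\in\mathcal M\times C^{\mathcal Z}$ to the product of two sets: the minimizers of $R'+\gamma\sum_zM'_z\cdot\ell(q_z)$ over $\mathcal M$, and the $q'\in C^{\mathcal Z}$ with $M_z=\|M_z\|_1q'_z$ for all $z$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which is an equilibrium. ∎

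### A.2 Proof of Lemma 1

Given a self-confirming split, let $\mathbb P(X=i)=w_i$, $\eta(i)=q_i$, and $u(i,z)=\mathbf 1\{z\ne i\}$. For individual $i$, moving from code $i$ to code $j\neq i$ increases (1) by $1-\gamma D(q_i,q_j)>0$. Hence $Z=X$ is an equilibrium for every $\gamma$. Its leakage is positive because the $q_i$ are distinct.

Conversely, take any equilibrium. Compare codes $z$ and $z'$ in (1) and condition on $Z=z$. Since $\mathbb E[\eta(X)\mid Z=z]=q_z$ and $u\in[0,1]$, we obtain
$$
D(q_z,q_{z'})\le1/\gamma\qquad\text{whenever }w_z>0 .
$$
Let $\gamma_n\to\infty$. Every subsequence has a further subsequence along which $w^{(n)}\to w$ and, for each $z$ with $w_z>0$, $q_z^{(n)}\to q_z\in C$. These limits average to $p$ and satisfy $D(q_z,q_{z'})\le0$. If they were not all equal, merging the equal ones would give a self-confirming split. They therefore all equal $p$, and leakage vanishes along the subsequence. It thus vanishes along the whole sequence. ∎

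### A.3 Proof of Lemma 2

**Choice of direction.** Suppose first that there is a toll. Choose $v\in\mathcal V$ with $\alpha=p\cdot J(p)v>0$. By continuity of $J$, we may scale $v$, and with it $\alpha$, so that $p\pm v\in\Delta$ and
$$
(p\pm v)\cdot J(p+tv)v\in[\tfrac45\alpha,\tfrac65\alpha]\qquad\text{for }|t|\le1 .
$$
For $t_0,t_1\in[-1,1]$, define
$$
P_\pm=(p\pm v)\cdot\big(\ell(p+t_1v)-\ell(p+t_0v)\big).
$$
Integration gives two properties:

- (a) $P_+=\rho P_-$ for some $\rho\in[2/3,3/2]$;
- (b) $P_\pm>0$ whenever $t_0<0<t_1$.

If $\ell$ is label-free, take any nonzero $v\in\mathcal V$ with $p\pm v\in\Delta$. Then (a) holds with $\rho=1$. If $P_+$ vanishes for some $t_0<0<t_1$, the points $p+t_0v$ and $p+t_1v$ form a self-confirming split, and Lemma 1 gives inconsistency. Otherwise $P_+$ has constant sign on this connected set, so (b) holds after replacing $v$ by $-v$ if necessary. Claims (i) and (ii) use only (a).

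**The problem.** Let $X=(\theta,j)$. The type $\theta\in\{+,-\}$ is uniform, the cell $j\in\{1,2,3\}$ is independent of it, and $\eta(\pm,j)=p\pm v$. The cell probabilities and treatment effects are:

| | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| Probability | $\zeta$ | $(1-\zeta)/2$ | $(1-\zeta)/2$ |
| $\tau(+,j)$ | $1$ | $1/2$ | $-1/16$ |
| $\tau(-,j)$ | $1$ | $-1/4$ | $-1$ |

Set $u(x,z)=\frac12-(z-\frac12)\tau(x)$ for $z\in\{0,1\}$. Since $\mathbb E[\tau]=\zeta-\frac{13}{64}(1-\zeta)<0$, the best constant policy treats nobody. The improvement over it is $G=\mathbb E[Z\tau(X)]$.

Treating cells 1 and 2 is fair and gives $G=\zeta+(1-\zeta)/16\ge1/16$. This proves (i).

**All equilibria.** Let $a_\pm=\mathbb P(Z=1\mid\theta=\pm)$. Then $\mathbb E[(\eta(X)-p)Z]=\frac12(a_+-a_-)v$ and $\operatorname{Leak}(X)=\frac12\|v\|_1$. Consequently,
$$
\operatorname{Leak}(Z)=|a_+-a_-|\operatorname{Leak}(X).
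$$
If only one code is used, then $G\le0$. Otherwise $q_z=p+t_zv$ with $|t_z|\le1$. Put $\Lambda_\pm=\gamma P_\pm$. By (1), an individual of type $\theta$ is treated if $\tau>\Lambda_\theta$ and untreated if $\tau<\Lambda_\theta$.

If $a_-\le\zeta$, then
$$
G\le\tfrac12(a_++a_-)\le\zeta+\tfrac12|a_+-a_-|.
$$
If $a_->\zeta$, some individuals of type $-$ outside cell 1 are treated, so $\Lambda_-\le-1/4$. By (a), $\Lambda_+\le-1/6$, and hence $a_+=1$. Therefore
$$
G=\mathbb E[\tau]-\mathbb E[(1-Z)\tau]\le\tfrac12(1-a_-)=\tfrac12|a_+-a_-|.
$$
This proves (ii).

**Non-collapsing equilibria.** Assume (b). For $f\in(0,1)$, treat all of cell 1, treat $(+,2)$ with probability $f$, and treat nobody else. The posteriors satisfy $t_0<0<t_1$, and $t_0,t_1\to0$ as $f\to0$.

Set $\gamma=1/(2P_+)$, which tends to infinity. Then $\Lambda_+=1/2$ and $\Lambda_-\in[1/3,3/4]$, so the table shows that (1) holds. Both codes have probability at least $\zeta$, while $G\to\zeta<1/16$. Thus $\ell$ is not consistent at $p$. ∎

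### A.4 Proof of Theorem 1

**Sufficiency.** Let $(K,q)$ be an equilibrium, and let $K'$ be a fair encoder with code probabilities $w'$. By (1), for any loss,
$$
R(K)+\gamma\sum_zw_z\,q_z\cdot\ell(q_z)\le R(K')+\gamma\sum_zw'_z\,p\cdot\ell(q_z).\tag{4}
$$
The sum on the left equals $p\cdot\ell(p)+\mathbb E[D(q_Z,p)]$. For a proper score, the sum on the right is at most $p\cdot\ell(p)$. This proves (2).

In particular, $R(K)\le R^*$ and $\mathbb E[D(q_Z,p)]\le1/\gamma$. The function $D(\cdot,p)$ is continuous on the compact set $C$ and positive away from $p$. Hence leakage vanishes as $\gamma\to\infty$.

**Necessity.** Suppose that $\ell$ is consistent at every base rate. By Lemmas 1 and 2, it has no self-confirming splits and no tolls anywhere.

Fix $q\ne q'$. Put $v=q'-q$, $q_t=q+tv$, and $h(t)=v\cdot J(q_t)v$ for $t\in[0,1]$. Since there is no toll at $q_t$, for every $b\in[0,1]$,
$$
\frac{d}{dt}\,q_b\cdot\ell(q_t)=(q_b-q_t)\cdot J(q_t)v=(b-t)h(t).
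$$
For $0\le a<b\le1$, integration yields
$$
D(q_b,q_a)=\int_a^b(b-t)h(t)\,dt,\qquad D(q_a,q_b)=\int_a^b(t-a)h(t)\,dt .
$$
If $h\le0$ on $[a,b]$, then $q_a$ and $q_b$ form a self-confirming split of their midpoint. So there is no such interval. By continuity, $h$ is nonnegative everywhere and positive on some interval. It follows that
$$
D(q',q)=\int_0^1(1-t)h(t)\,dt>0 .
$$
Thus $\ell$ is strictly proper. ∎

### A.5 Proof of Theorem 2

Necessity follows from Lemmas 1 and 2. For sufficiency, write $J=J(p)$, so that $p\cdot Jv=0$ for all $v\in\mathcal V$.

**Step 1: The form is positive definite.** Taylor's theorem gives $\ell(p+tv)-\ell(p-tv)=2tJv+o(t^2)$. Hence
$$
D(p\pm tv,p\mp tv)=2t^2\,v\cdot Jv+o(t^2).
$$
If $v\cdot Jv<0$, the points $p\pm tv$ form a self-confirming split for small $t$. The form is therefore positive semidefinite, and it is positive definite by nondegeneracy.

**Step 2: Posteriors converge at rate $1/\gamma_n$.** Take a non-collapsing sequence and put $d_n=\max_z\|q_z^{(n)}-p\|$. By Lemma 1, $d_n\to0$. Suppose that $\gamma_nd_n\to\infty$ along a subsequence. After passing to a further subsequence,
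$$
w_z^{(n)}\to w_z>0,\qquad (q_z^{(n)}-p)/d_n\to v_z,
$$
where $\max_z\|v_z\|=1$ and $\sum_zw_zv_z=0$.

Put $b_z^{(n)}=(\ell(q_z^{(n)})-\ell(p))/d_n$, so that $b_z^{(n)}\to Jv_z$. Taking expectations in (1) gives
$$
\sum_zw_z^{(n)}\,q_z^{(n)}\cdot b_z^{(n)}\le\mathbb E\Big[\min_z\eta(X)\cdot b_z^{(n)}\Big]+\frac1{\gamma_nd_n}.
$$
The left side tends to $\sum_zw_z\,p\cdot Jv_z=0$. Hence $\mathbb E[\min_z\eta(X)\cdot Jv_z]\ge0$.

On the other hand, $\sum_zw_z\,\eta(X)\cdot Jv_z=0$ pointwise, and all weights are positive. It follows that $\eta(X)\cdot Jv_z=0$ almost surely for every $z$. Conditioning on $Z_n=z$ gives $(q_z^{(n)}-p)\cdot Jv_z=0$. Dividing by $d_n$ and passing to the limit yields $v_z\cdot Jv_z=0$. By Step 1, every $v_z$ vanishes, a contradiction.

Thus $d_n=O(1/\gamma_n)$, which gives the leakage bound.

**Step 3: Risk.** Subtract $\gamma_n\,p\cdot\ell(p)$ from both sides of (4). For every fair $K'$,
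$$
R(K_n)-R(K')\le\gamma_n\sum_z\big(w'_z\,p-w_z^{(n)}q_z^{(n)}\big)\cdot\big(\ell(q_z^{(n)})-\ell(p)\big).
$$
Because there is no toll, both $p\cdot(\ell(q)-\ell(p))$ and $q\cdot(\ell(q)-\ell(p))$ are $O(\|q-p\|^2)$. The right side is therefore $O(\gamma_nd_n^2)=O(1/\gamma_n)$, uniformly in $K'$. ∎

### A.6 Proof of Corollary 1

The logarithmic score is strictly proper, so Theorem 1 applies. Lemma 2 covers the two label-free losses.

For inverted labels, use the scalar notation of Section 6.1. We have
$$
H'(q)=\frac1{q(1-q)}>0,\qquad T(q)=\frac{2q-1}{q(1-q)} .
$$
For $q\ne q'$, we get $D(q,q')+D(q',q)=(q-q')(H(q)-H(q'))>0$. So there are no self-confirming splits, and leakage vanishes by Lemma 1. The quadratic form is nondegenerate because $H'(p)>0$. By Theorem 2, consistency is equivalent to $T(p)=0$, that is, to $p=1/2$.

With reweighting, the adversary reports
$$
b(q)=\frac{q/p}{q/p+(1-q)/(1-p)} .
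$$
In terms of the true posterior, the loss is $\ell_1=-\log(1-b)/p$ and $\ell_0=-\log(b)/(1-p)$. Again $H'>0$, and $b(p)=1/2$ gives $T(p)=0$. ∎

### A.7 Proofs of Theorem 3 and Corollary 2

We may assume that the right-hand sides in (i) and (ii) are finite. Define
$$
e=\frac{\Gamma\cdot\nabla g(Z)}{2\|\nabla g(Z)\|^2},\qquad \xi=\frac{\gamma\,\nabla q(Z)\cdot\nabla g(Z)}{2\|\nabla g(Z)\|^2}.
$$
Then $\|e\|_{L^2}\le\varepsilon$, and $\xi$ is a function of $Z$. Equation (3) gives
$$
m(X)+e=g(Z)+\xi T(q)+\xi H'(q)\big(\eta(X)-q\big).\tag{5}
$$
Also, $\mathbb E[m(X)\mid Z]=\mathbb E[Y\mid Z]$.

**(i)** Here $H'=0$, so $m(X)+e$ is a function of $Z$. The conditional expectation is the closest function of $Z$ to $m(X)$ in $L^2$, which proves the bound.

**(ii)** We have $\mathbb E[\eta(X)\mid Z]=q$. Condition (5) on $Z$, localizing to events on which its $Z$-measurable coefficients are bounded. This gives
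$$
\xi T(q)=\mathbb E[Y\mid Z]-g(Z)+\mathbb E[e\mid Z],
$$
and hence $\|\xi T(q)\|_{L^2}\le\delta+\varepsilon$. Substituting into (5),
$$
m(X)-\mathbb E[Y\mid Z]=\xi H'(q)\big(\eta(X)-q\big)-\big(e-\mathbb E[e\mid Z]\big).
$$
The last term has norm at most $\varepsilon$. On the $Z$-measurable event $\Omega_\kappa$, we have $|\xi H'(q)|\le\kappa|\xi T(q)|$. Since $\operatorname{Var}(\eta(X)\mid Z)\le1/4$, the bound follows.

**(iii)** For binary $S$, we have $\operatorname{Leak}(Z)=\mathbb E|\mathbb P(S=1\mid Z)-p|$. Since $|Y|\le1$, this quantity bounds $|\operatorname{Cov}(\mathbb E[Y\mid Z],S)|$. By Cauchy–Schwarz,
$$
|\operatorname{Cov}(m(X),S)|\le\operatorname{Leak}(Z)+\tfrac12\big\|m(X)-\mathbb E[Y\mid Z]\big\|_{L^2}.\tag{6}
$$
Together with (i), this proves the first claim.

For the second claim, fix $\kappa>|H'(p)/T(p)|$. If leakage tends to zero, then $q(Z)\to p$ in probability, so $\mathbb P(\Omega_\kappa)\to1$. If also $\varepsilon,\delta\to0$, then (ii) and the bound $|m(X)-\mathbb E[Y\mid Z]|\le2$ show that the right side of (6) tends to zero. This contradicts $\operatorname{Cov}(m(X),S)\ne0$. ∎

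**Corollary 2.** The causal assumptions give $m(X)=\mathbb P(A=1\mid X)\,\tau(X)$, so $m$ and $\tau$ have the same sign. By (i) with $\varepsilon=0$, the policy $\mathbf 1\{\tau(X)>0\}$ is a function of $Z$. The value of a policy $\pi$ is $\mathbb E[\pi\,\tau(X)]$. It is maximal exactly when $\pi$ agrees with this indicator almost surely on $\{\tau(X)\ne0\}$. ∎

### A.8 Proof of Theorem 4

Write $\mu_\perp=\mu-(\mu\cdot\beta)\beta$. For every square-integrable function $U$ of $X$,
$$
\operatorname{Cov}(U,S)-(\mu\cdot\beta)\operatorname{Cov}(U,Y)=\mathbb E[U\,\mu_\perp\cdot X].\tag{7}
$$

**(i)** Put $b=\mathbb E[FX]$. For an orthogonal matrix $O$, the vectors $WOX$ and $WX$ have the same law, and $\|WO\|_F=\|W\|_F$. When $W$ is replaced by $WO$, only the cross term involving $\beta\cdot X$ changes:
$$
\mathcal L(WO)-\mathcal L(W)=-2\,b\cdot(O\beta-\beta).
$$
Take $O=\exp(tN)$ with $N=\mu_\perp\beta^\top-\beta\mu_\perp^\top$. This matrix is skew-symmetric, satisfies $N\beta=\mu_\perp$, and has operator norm $\|\mu_\perp\|$. Differentiating at $t=0$ gives
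$$
\langle\nabla_W\mathcal L,WN\rangle=-2\,b\cdot\mu_\perp .
$$
Cauchy–Schwarz and (7) with $U=F$ prove the claim.

**(ii)** Let $E$ be the span of $\beta$ and the rows of $W_0$, with orthogonal projection $P_E$. Reflection in $E$ preserves the law of $X$, so
$$
\mathbb E[X\mid P_EX]=P_EX.\tag{8}
$$
At every step, the gradient has the form
$$
\nabla_W\mathcal L=\mathbb E\big[\psi(WX,\beta\cdot X)X^\top\big]+2\lambda W
$$
for some vector-valued function $\psi$. If the rows of $W$ lie in $E$, then $\psi(WX,\beta\cdot X)$ is a function of $P_EX$. By (8), the rows of the gradient also lie in $E$. By induction, the rows of $W$ never leave $E$.

Every policy $\pi$ based on the representation is therefore a function of $P_EX$. By (8) and $\operatorname{Var}(\pi)\le1/4$,
$$
\big|\mathbb E[\pi\,\mu_\perp\cdot X]\big|=\big|\operatorname{Cov}\big(\pi,(P_E\mu_\perp)\cdot X\big)\big|\le\tfrac12\|P_E\mu_\perp\|=:B(W_0).
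$$
Finally, $E=\operatorname{span}(\beta)\oplus E'$, where $E'\subseteq\beta^\perp$ has dimension at most $r$ and a rotation-invariant law. Hence $\mathbb E\|P_E\mu_\perp\|^2\le r\|\mu_\perp\|^2/(d-1)$. Equation (7) completes the proof. ∎

## Appendix B: Discussion

**Scope of the characterization:** Theorems 1 and 2 concern population equilibria with finitely many codes and an adversary that reports the posterior. They compare encoders under the same head. When codes are actions, this benchmark is the best fair policy overall. The theorems do not assert that a given optimizer converges. At a single base rate, Lemmas 1 and 2 still give necessary conditions for degenerate losses, but Theorem 2 does not settle their sufficiency.

**Scope of the neural results:** Theorem 3 requires a non-flat head, whereas Lemma 2 and Theorem 4 do not. Theorem 4(i) holds regardless of the optimizer. Theorem 4(ii) concerns population gradient steps and does not cover minibatch noise or Adam.

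**Relation to experiments:** Our results do not contradict reported fairness gains from confusion losses. Such gains can arise from discarded signal, limited capacity, early stopping, or a downstream model that overlooks information in the representation. They are not guaranteed by the objective, and increasing the penalty weight does not supply a guarantee.
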